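# EXACT EXPONENTIAL RATES AND A SHARP GROWTH CONDITION FOR GENERALIZED PÓLYA URN POSTERIORS IN SEMIPARAMETRIC MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwaran (1998) proved exponential posterior consistency for the Euclidean parameter of a finite semiparametric mixture when the prior for the latent variables is a generalized Pólya urn. His theorem assumes suitable tests and an expected number $D_n=O(\log n)$ of new draws from the urn. The constant in its exponent is unspecified, and its bound on the exceptional probability is at best of order $n^{-1}\log n$.

We allow every urn with $D_n=o(n)$, exchangeable or not. Under continuity, integrability, prior mass and tightness conditions, we prove an almost sure large deviation principle for the posterior, which gives the exact exponent without assuming tests. For mixture data, under a mild further condition, the exceptional probability is exponentially small. For finite mixtures, a companion inequality covers slower rates and shrinking neighborhoods. The condition $D_n=o(n)$ cannot be weakened: in the paired exponential model, every urn that violates it gives an inconsistent posterior at some one-point mixing distribution, whatever the base distribution.

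*AMS subject classifications.* Primary 62G20; secondary 62F15, 60F10.

*Key words and phrases.* Dirichlet process, large deviations, Pólya urn scheme, posterior consistency, relative entropy, semiparametric mixture.

## 1. Introduction

Consider distributions $P_{\theta,y}$ with jointly measurable densities $f(x|\theta,y)$ relative to a $\sigma$-finite measure $\lambda$. The parameters range over Borel sets $\Theta\subseteq\mathbb R^{d_1}$ and $\mathcal Y\subseteq\mathbb R^{d_2}$. For a distribution $G$ on $\mathcal Y$, let $P_{\theta,G}$ have density
$$f(x|\theta,G)=\int f(x|\theta,y)\,dG(y).$$
The data $X^n=(X_1,\dots,X_n)$ are i.i.d. from $P_0$, with density $f_0$. The main case is $P_0=P_{\theta_0,G_0}$. Inference for $\theta$ is based on the model
$$(X_i\mid\theta,Y^n)\sim_{\rm ind}P_{\theta,Y_i},\qquad(\theta,Y^n)\sim\pi_\theta\times\pi_{Y^n},\tag{1}$$
where $\pi_{Y^n}$ is a generalized Pólya urn that makes $D_n$ new draws on average. Write $\Pi_n$ for the posterior of $\theta$, and put $\Theta_\varepsilon=\{\theta\in\Theta:\|\theta-\theta_0\|<\varepsilon\}$.

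Theorem 3 of Ishwaran (1998) takes $G_0$ finite, $f$ smooth and $D_n=O(\log n)$. It assumes tests whose errors are exponentially small in $\delta_n$, where $\log n=o(\delta_n)$ and $\delta_n=O(n)$. It concludes that, for some $r>0$,
$$P_0^n\{\Pi_n(\Theta_\varepsilon^c)\ge e^{-r\delta_n}\}=O(\delta_n^{-1}\log n).\tag{2}$$
His Remark 1 suggests that $\delta_n=n$ with probability $O(n^{-1}\log n)$ may be the best possible, and leaves open whether every model attains it.

The present paper finds the best constant $r$ and the weakest growth condition on the urn. Suppose that $D_n=o(n)$. Under the regularity, tightness and moment conditions of Section 3, Theorem 4 shows that
$$P_0^n\{\Pi_n(\Theta_\varepsilon^c)\ge e^{-rn}\}=O(e^{-cn})\qquad\text{whenever}\quad r<\inf_{\theta\notin\Theta_\varepsilon}\inf_GK(P_0,P_{\theta,G}),$$
where $K$ is relative entropy and $c>0$. Except for countably many $\varepsilon$, the probability tends to one for every $r$ above this infimum. Theorem 5 treats general $\delta_n$ for finite mixtures. Theorem 6 shows that any urn with $D_n\ne o(n)$ can be inconsistent in one of Ishwaran's own examples. We also settle which of his three examples admit $\delta_n=n$, when $D_n=o(n)$ and the priors have positive continuous densities. The Rasch and paired exponential models do, and the Weibull model does not.

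The method of comparing restricted marginal densities with the true density goes back to Schwartz (1965), Barron (1988) and Clarke and Barron (1990). Ghosal, Ghosh and van der Vaart (2000) developed it into a theory of rates. The closest later work on semiparametric mixtures that we know is Franssen, Nguyen and van der Vaart (2024). They prove consistency under the conditions of Kiefer and Wolfowitz (1956) and a prior mass condition, and their proof gives an almost sure exponential bound with an unspecified constant. They also prove Bernstein–von Mises theorems, which we do not consider. Ascolani (2026) obtains precise polynomial lower bounds for the marginal density of Dirichlet location mixtures at a finite $G_0$. Both papers put a prior on $G$, so their latent variables are exchangeable.

Posterior large deviation principles were proved by Ganesh and O'Connell (2000) for direct sampling from a Dirichlet process, and by Shalizi (2009) for general models under uniform convergence assumptions on sieves. Our rate function has the relative entropy form that these results suggest. The contribution here is to establish it for all urns with $D_n=o(n)$, to bound the exceptional probability, and to prove the converse.

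Section 2 describes the urn, Section 3 states the results and Section 4 gives examples. Sections 5–7 contain the remaining proofs. We write $Pg=\int g\,dP$. The letters $C$ and $c$ denote positive constants, free of $n$, which may change from line to line. Topological notions are relative to $\Theta$ and $\mathcal Y$.

## 2. The urn scheme and its cost

Fix a distribution $H$ on $\mathcal Y$. Let $\alpha_1=1$ and $0<\alpha_i<1$ for $i\ge2$. At step $i$, with probability $\alpha_i$, the value $Y_i$ is a new draw from $H$. Otherwise it is a copy of $Y_j$, with $j$ uniform on $\{1,\dots,i-1\}$. Thus $D_n=\sum_{i\le n}\alpha_i$. The choice $\alpha_i=A/(A+i-1)$ gives the Dirichlet process [Blackwell and MacQueen (1973)].

Put two indices in the same *family* if they descend from the same new draw. Multiplying the step probabilities shows that a partition with family sizes $n_1,n_2,\dots$ and set of first members $S$ has probability
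$$\prod_{i\in S}\alpha_i\prod_{i\notin S}\frac{1-\alpha_i}{i-1}\prod_j(n_j-1)!.\tag{3}$$
Given the partition, the values of the families are i.i.d. from $H$.

To imitate a finite mixture, the urn must deal with unwanted new draws. It can suppress the draw at step $i$, or it can make the draw and never copy it. Taking the cheaper option at each step leads to the cost
$$L_n=\log n+\sum_{i=2}^n\ell_{n,i},\qquad\ell_{n,i}=\min\Big\{\log\frac1{1-\alpha_i},\ \log\frac{en}i\Big\}.$$
Considering $\alpha_i\le1/2$ and $\alpha_i>1/2$ separately gives $\alpha_i\le\ell_{n,i}\le2\alpha_i\log(en/i)$. Since $\log(n/i)\le\sum_{j=i}^{n-1}1/j$,
$$\log n+D_n-1\le L_n\le\log n+2D_n+2\sum_{j<n}D_j/j.\tag{4}$$
Hence $L_n=o(n)$ if and only if $D_n=o(n)$. If $D_n=O(n^\sigma)$ with $\sigma>0$, then $L_n=O(n^\sigma)$. If $D_n=O(\log n)$ and $\sup_{i\ge2}\alpha_i<1$, the definition gives $L_n=O(\log n)$.

## 3. Exact exponential consistency for $\theta$

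For a Borel set $B\subseteq\Theta$, define
$$m_n(x^n;B)=\int_B\int\prod_{i=1}^nf(x_i|\theta,y_i)\,d\pi_{Y^n}(y^n)\,d\pi_\theta(\theta),\qquad R_n(B)=\frac{m_n(X^n;B)}{\prod_if_0(X_i)}.$$
Then $\Pi_n(B)=m_n(X^n;B)/m_n(X^n;\Theta)=R_n(B)/R_n(\Theta)$. Set $\Pi_n=\pi_\theta$ where the first ratio is undefined.

Call a point $(\theta,y)$ *regular* if there are $d,s,\rho_0>0$ and a function $M\ge1$ with $P_0M^s<\infty$ such that the following hold for all $\rho\le\rho_0$. First, the closed balls of radius $\rho$ about $\theta$ and $y$ have mass at least $\rho^d$ under $\pi_\theta$ and $H$, respectively. Second, for $\theta'$ and $y'$ in these balls, and $x$ outside a fixed $P_0$-null set,
$$f(x|\theta',y')\ge e^{-\rho M(x)}f(x|\theta,y).\tag{5}$$
By the mean value theorem, Conditions C1(i)–(iii) and C2(i)–(ii) of Ishwaran (1998) imply that $(\theta_0,y)$ is regular at each atom $y$ of $G_0$.

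The first condition concerns finite mixtures and is local in the parameters.

**CONDITION A1.**

(i) $P_0=P_{\theta_0,G_0}$, where $G_0=\sum_{j=1}^kp_j\delta_{y_j}$, all $p_j>0$, and each $(\theta_0,y_j)$ is regular.

(ii) Either $\alpha_i\ge e^{-bi}$ for some $b$ and all $i$, or $P_0\{f_0/f(\cdot|\theta_0,y_j)\}^s<\infty$ for some $s>0$ and all $j$.

Part (ii) is automatic for the Dirichlet process. The following lower bound for the marginal is proved in Section 5.

**LEMMA 1.** (a) *Let $G=\sum_{j=1}^kp_j\delta_{y_j}$, with all $p_j>0$ and each $(\theta,y_j)$ regular. Suppose that $q=f(\cdot|\theta,G)$ is $P_0$-a.s. positive, and put $V=\prod_{j\le k}f(X_j|\theta,y_j)/q(X_j)$. For each neighborhood $U$ of $\theta$ there are $C,c>0$ such that, for all $n>k$ and $t\ge0$,*
$$P_0^n\Big\{m_n(X^n;U)<e^{-CL_n-t}\,V\prod_{i=1}^nq(X_i)\Big\}\le e^{-ct}.$$

(b) *If $D_n=o(n)$ and Condition A1 holds, there are $C,c>0$ such that, for all $n>k$ and $t\ge0$,*
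$$P_0^n\{R_n(\Theta)<e^{-CL_n-t}\}\le e^{-ct}.$$

The exact exponent depends on the model away from $\theta_0$, so it requires global conditions. These do not assume that $P_0$ is a mixture.

**CONDITION A2.**

(i) For each $x$, $f(x|\theta,y)$ is positive and continuous in $(\theta,y)$, and $\sup_y|f(x|\theta',y)-f(x|\theta,y)|\to0$ as $\theta'\to\theta$.

(ii) Every $(\theta,y)$ is regular, and for each $\theta$ there is a $y$ with $K(P_0,P_{\theta,y})<\infty$.

**CONDITION A3.** There are sets $A_1,\dots,A_m$ of positive $P_0$-probability such that, for each $\eta>0$,
$$\min_l\sup_yP_{\theta,y}(A_l)\le\eta$$
for all $\theta$ outside some compact subset of $\Theta$.

Condition A3 is vacuous when $\Theta$ is compact. Neither condition restricts the tails of $\pi_\theta$ or $H$.

The rate function is
$$I(\theta)=\inf_GK(P_0,P_{\theta,G}),$$
with the infimum over all distributions on $\mathcal Y$. Let $\mathcal F$ be the class of positive measurable functions $\phi$ with $\log\phi$ bounded, and put
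$$\Psi(\phi,B)=P_0\log\phi+1-\sup_{\theta\in B,\,y\in\mathcal Y}P_{\theta,y}\phi.$$
The next two lemmas are proved in Section 6. They take the place of an assumption on tests.

**LEMMA 2.** *Under Condition A2, $I(\theta)=\sup_{\phi\in\mathcal F}\Psi(\phi,\{\theta\})$. The infimum defining $I(\theta)$ may be restricted to finitely supported $G$.*

**LEMMA 3.** *Under Conditions A2 and A3, the sets $\{I\le r\}$ are compact. If $B$ is closed and $r<\inf_BI$, then*
$$P_0^n\{R_n(B)\ge e^{-rn}\}=O(e^{-cn})$$
*for some $c>0$. This holds for any sequence of distributions $\pi_{Y^n}$.*

We can now state the main result.

**THEOREM 4.** *Suppose that $D_n=o(n)$ and that Conditions A2 and A3 hold.*

(a) *For each Borel set $B$, with interior $B^\circ$ and closure $\bar B$, almost surely*
$$-\inf_{B^\circ}I\le\liminf_n\frac1n\log R_n(B)\le\limsup_n\frac1n\log R_n(B)\le-\inf_{\bar B}I.\tag{6}$$
*The same holds for $\Pi_n(B)$, with $I-\min I$ in place of $I$. The first inequality in (6) does not need Condition A3.*

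(b) *Let $P_0=P_{\theta_0,G_0}$. Assume either Condition A1, or that $G_0$ is arbitrary and for each $y$ there is an $s>0$ with $P_0\{f_0/f(\cdot|\theta_0,y)\}^s<\infty$. Put*
$$I_\varepsilon=\inf_{\|\theta-\theta_0\|\ge\varepsilon}I(\theta),\qquad I_\varepsilon^+=\inf_{\|\theta-\theta_0\|>\varepsilon}I(\theta).$$
*For each $r<I_\varepsilon$ there is a $c>0$ such that*
$$P_0^n\{\Pi_n(\Theta_\varepsilon^c)\ge e^{-rn}\}=O(e^{-cn}).\tag{7}$$
*For each $r>I_\varepsilon^+$ the same probability tends to one. Moreover, $I_\varepsilon=I_\varepsilon^+$ for all but countably many $\varepsilon$.*

(c) *We have $I_\varepsilon>0$ if and only if there is no $\theta\notin\Theta_\varepsilon$ for which $P_0$ is a total variation limit of mixtures $P_{\theta,G}$.*

**PROOF.** (a) The last inequality follows from Lemma 3 and the Borel–Cantelli lemma. For the first, take $\theta\in B^\circ$ and a finitely supported $G$ with $K(P_0,P_{\theta,G})<\infty$. Apply Lemma 1(a) with $t=\sqrt n$. Here $V>0$, and $L_n=o(n)$ by (4). The Borel–Cantelli lemma and the strong law give
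$$\liminf_n n^{-1}\log R_n(B)\ge-K(P_0,P_{\theta,G})\quad\text{a.s.}$$
By Lemma 2, the right side approaches $-\inf_{B^\circ}I$ along a sequence of such pairs $(\theta,G)$. This proves (6). Taking $B=\Theta$ gives $n^{-1}\log R_n(\Theta)\to-\min I$, and the statement for $\Pi_n$ follows.

(b) Now $I(\theta_0)=0$. Choose $\eta>0$ with $r+4\eta<I_\varepsilon$. We claim that
$$P_0^n\{R_n(\Theta)<e^{-4\eta n}\}=O(e^{-cn}).\tag{8}$$
Under Condition A1 this follows from Lemma 1(b).

Under the other assumption, use Lemma 2 to choose a finitely supported $G$ with $K(P_0,P_{\theta_0,G})<\eta$, and let $q=f(\cdot|\theta_0,G)$. Some positive power of $f_0/q$ is $P_0$-integrable. By Chernoff's bound, $\sum_i\log(f_0/q)(X_i)>\eta n$ therefore has exponentially small probability. Since $P_0(q/f_0)\le1$, the Cauchy–Schwarz inequality shows that some negative power of $V$ is integrable. So $V<e^{-\eta n}$ also has exponentially small probability. Lemma 1(a) with $t=\eta n$ gives (8).

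To obtain (7), combine (8) with Lemma 3, applied to $\Theta_\varepsilon^c$ and $r+4\eta$. The assertion for $r>I_\varepsilon^+$ follows from (a). Finally, $I_\varepsilon\le I_\varepsilon^+\le I_{\varepsilon'}$ for $\varepsilon'>\varepsilon$, so the two constants agree at every continuity point of the monotone function $\varepsilon\mapsto I_\varepsilon$.

(c) By Lemma 3, $I$ attains its infimum on every nonempty closed set. It therefore suffices to identify the zeros of $I$. If $I(\theta)=0$, then $P_0$ is a limit of the stated kind, by Pinsker's inequality. Conversely, for such a limit $P_0\phi\le\sup_yP_{\theta,y}\phi$ for all $\phi\in\mathcal F$. Then $\Psi(\phi,\{\theta\})\le P_0(\log\phi+1-\phi)\le0$, and Lemma 2 gives $I(\theta)=0$. □

For other rates, define the testing exponent $T_n(B)$ by
$$e^{-T_n(B)}=P_0^n\min\{1,R_n(B)\}=\inf_A\Big[P_0^n(A^c)+\int_Am_n(x^n;B)\,d\lambda^n\Big].\tag{9}$$
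The next result does not use Conditions A2 and A3. Its lower bound comes from Barron's (1988) observation that the posterior itself provides a test.

**THEOREM 5.** *Suppose that $D_n=o(n)$ and that Condition A1 holds. There are $C,c>0$ such that, for all $n>k$ and all Borel sets $B$,*
$$\tfrac14e^{-2T_n(B)}\le P_0^n\Pi_n(B)\le\exp\{CL_n-cT_n(B)\}.\tag{10}$$
*In particular, if $L_n=o(\delta_n)$ and $\liminf T_n(B_n)/\delta_n>0$, then for some $r>0$,*
$$P_0^n\{\Pi_n(B_n)\ge e^{-r\delta_n}\}=O(e^{-r\delta_n}).\tag{11}$$

**PROOF.** Outside the event in Lemma 1(b), $\Pi_n(B)\le e^{CL_n+t}\min\{1,R_n(B)\}$. Hence
$$P_0^n\Pi_n(B)\le e^{CL_n+t-T_n(B)}+e^{-ct}.$$
Take $t=T_n(B)/2$, or let $t\to\infty$ if $T_n(B)=\infty$. This gives the upper bound, and Markov's inequality gives (11). For the lower bound, let $p=P_0^n\Pi_n(B)$ and use $A=\{\Pi_n(B)\le\sqrt p\}$ in (9). Each of the two terms is at most $\sqrt p$. □

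The last theorem, proved in Section 7, is the converse. The *paired exponential model* has $\Theta=\mathcal Y=(0,\infty)$ and
$$f(x|\theta,y)=\theta y^2\exp\{-y(x_1+\theta x_2)\},\qquad x_1,x_2>0.\tag{12}$$

**THEOREM 6.** *Suppose that $\limsup D_n/n>0$.*

(a) *If Condition A2(i) holds and $P_0\ne P_{\theta_0,H}$, then for some $\varepsilon>0$,*
$$\liminf_n n^{-1}\log R_n(\Theta_\varepsilon)<0\quad\text{a.s.}$$

(b) *In the model (12), let $H$ be arbitrary, let $\pi_\theta$ charge every open interval, and fix $\theta_0$. There is a nonempty open interval of values $y_0$ with the following property. If $P_0=P_{\theta_0,y_0}$, then for some $\varepsilon,r>0$,*
$$\limsup_nP_0^n\{\Pi_n(\Theta_\varepsilon)\le e^{-rn}\}>0.$$
*In particular, the posterior is not consistent in probability.*

Thus, under Conditions A2 and A3 and with $P_0=P_{\theta_0,G_0}\ne P_{\theta_0,H}$, the bounds (6) hold for all $B$ if and only if $D_n=o(n)$. Part (b) cannot extend to every model. If the density factors as $f_1(x_1|\theta)f_2(x_2|y)$, the posterior of $\theta$ does not involve the urn.

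**REMARK 1.** Ishwaran's Conditions C3(i) and (ii) give $e^{-T_n(\Theta_\varepsilon^c)}\le4e^{-r_0\delta_n}$ eventually. Under his alternative C3(ii)\*, the tests constructed in his Section 7 give $T_n(\Theta_\varepsilon^c)\ge c\delta_{\lfloor\sqrt n\rfloor}$ eventually. The last step in the proof of his Lemma 1 uses $-\sum_{i=2}^n\log(1-\alpha_i)=O(\log n)$. This is slightly more than his stated condition $D_n=O(\log n)$, and it implies $L_n=O(\log n)$. With that reading of the condition, and with A1(ii), both forms of his theorem hold with the exponentially small probability (11).

Even without A1(ii), his C1(iv) makes $\log^+(1/V)$ integrable, so that $P_0^n\{V<e^{-t}\}=o(1/t)$. Using Lemma 1(a) in the proof of Theorem 5 then improves the right side of (2) to $o(\delta_n^{-1})$.

**REMARK 2.** The probability in (7) cannot in general decay faster than exponentially. Suppose that the posterior is consistent at $P_1=P_{\theta_1,G_1}$, where $\|\theta_1-\theta_0\|>\varepsilon$ and $K(P_1,P_0)<\infty$. For $r>0$, the event in (7) has $P_1^n$-probability tending to one. By Stein's lemma, its $P_0^n$-probability is at least $\exp\{-nK(P_1,P_0)-o(n)\}$.

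## 4. Examples

We revisit the three examples of Ishwaran (1998). Throughout, $\pi_\theta$ and $H$ have positive continuous densities. Unless stated otherwise, $G_0$ is finite and $D_n=o(n)$.

**EXAMPLE (Rasch model).** Here $x\in\{0,1\}^J$ with $J\ge2$, $y\in\mathbb R$, $\theta\in\mathbb R^{J-1}$, $\theta_J=0$, and
$$f(x|\theta,y)=\prod_{l=1}^J\frac{e^{(\theta_l+y)x_l}}{1+e^{\theta_l+y}}.$$
The sample space is finite and $\log f$ has a bounded gradient. So Condition A2 and the moment assumptions hold. If $e_l$ is the $l$th unit vector, then
$$P_{\theta,y}\{e_l\}=e^{\theta_l-\theta_{l'}}P_{\theta,y}\{e_{l'}\}.\tag{13}$$
Hence $\min_l\sup_yP_{\theta,y}\{e_l\}\le\exp(-\max_l|\theta_l|)$, which gives Condition A3. Relation (13) is preserved by mixing and by limits, and it determines $\theta$ from $P_0$. By Theorem 4(c), $I_\varepsilon>0$ for every $\varepsilon$. Thus (7) holds with a positive exponent, even for arbitrary $G_0$. The earlier result had $\delta_n=\lfloor\sqrt n\rfloor$ and probability $O(n^{-1/2}\log n)$.

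For shrinking neighborhoods, let $\varepsilon\le1$ and $\varepsilon'=\varepsilon/\sqrt J$. For $l<J$, consider
$$g_{l,\pm}=\pm\big(1_{\{e_l\}}-e^{\theta_{0,l}\pm\varepsilon'}1_{\{e_J\}}\big).$$
Each has $P_0$-mean at most $-c\varepsilon$. For each $\theta\notin\Theta_\varepsilon$, one of them has nonnegative $P_{\theta,y}$-mean for all $y$. Hoeffding's inequality gives $T_n(\Theta_\varepsilon^c)\ge cn\varepsilon^2-C$. For finite $G_0$, Theorem 5 now yields
$$P_0^n\Pi_n(\Theta_\varepsilon^c)\le\exp(CL_n-cn\varepsilon^2),\qquad n>k,\ 0<\varepsilon\le1.\tag{14}$$
The posterior therefore contracts at least at the rate $\sqrt{L_n/n}$.

**EXAMPLE (Weibull mixture).** On the logarithmic scale, $f(x|\theta,y)=\theta ve^{-v}$, where $v=ye^{\theta x}$ and $\theta,y>0$. The derivative in $\theta$ is $ve^{-v}\{1+\theta x(1-v)\}$, which is bounded in $y$, locally uniformly in $\theta$. The function $\log f$ and its gradient are locally bounded by $C(1+|x|)(1+e^{Cx})$. Since $e^{\theta_0X}$ is a finite mixture of exponential variables, Conditions A1 and A2 follow.

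Take $\theta>\theta_0$ and $\kappa=\theta_0/\theta$. Let $S$ be positive stable, with $Ee^{-uS}=e^{-u^\kappa}$, and independent of $Y\sim G_0$. Then
$$E\exp(-Y^{1/\kappa}Se^{\theta x})=E\exp(-Ye^{\theta_0x}).$$
This known identity [see Hougaard (1986)] says that $P_0=P_{\theta,G}$, where $G$ is the law of $Y^{1/\kappa}S$. Thus $I(\theta)=0$. Also $P_0^nR_n(\Theta)\le1$, so almost surely $R_n(\Theta)\le n^2$ eventually. The first inequality in (6) gives
$$n^{-1}\log\Pi_n(\Theta_\varepsilon^c)\to0\quad\text{a.s., for every }\varepsilon>0.$$
The rate $\delta_n=n$ is therefore impossible, however light the tails of $H$.

On the other hand, any $\delta_n=o(n)$ with $L_n=o(\delta_n)$ is attained by a suitable $H$. Put $u_n=\delta_n/n$ and $b_n=\log(1/u_n)$, and choose $H$ so that eventually $H(b_n,\infty)\le e^{-n}$. Each $Y_i$ has law $H$, so $\max_iY_i>b_n$ has probability at most $ne^{-n}$. As Ishwaran does, we count small observations. The set $A_u=\{e^{\theta_0x}\le u\}$ has
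$$P_{\theta,y}(A_u)=1-\exp(-yu^{\theta/\theta_0}).$$
Thus $P_0(A_{u_n})\ge cu_n$, while $P_{\theta,y}(A_{u_n})=o(u_n)$ uniformly over $\theta\ge\theta_0+\varepsilon$ and $y\le b_n$. Chernoff's bound for the count gives a test with errors at most $e^{-c\delta_n}$.

For $\theta\le\theta_0-\varepsilon$ and $u\le1$, concavity gives $P_{\theta,y}(A_u)\ge u^{1-\varepsilon/\theta_0}P_{\theta,y}(A_1)$. For a fixed small $u$, this linear inequality is violated by $P_0$, so Hoeffding's inequality gives a test with errors at most $e^{-cn}$. Hence (11) holds for $B_n=\Theta_\varepsilon^c$. The earlier rate was below $n^{1/4}$.

**EXAMPLE (Paired exponentials).** In (12), $|\partial f/\partial\theta|\le y^2e^{-yx_1}$, which is bounded in $y$. The function $\log f$ and its gradient are locally bounded by $C(1+x_1+x_2)$, and $P_0$ has exponential tails. This verifies Conditions A1 and A2.

The set $\{x_1>\theta_0x_2\}$ has probability $\theta/(\theta+\theta_0)$ for every $y$. This set and its complement give Condition A3 and show that $I_\varepsilon>0$. A test based on its frequency gives (14). Together with Theorem 6(b), this shows that the following are equivalent:

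1. $D_n=o(n)$.
2. The posterior is consistent in probability at every finite mixture.
3. At every finite mixture, and for every $\varepsilon>0$, (7) holds with some $r>0$.

## 5. Lower bound for the marginal

Ishwaran's lower bound restricts the urn to $k$ families. We keep that idea, but we also admit families with one member, and we let the neighborhoods depend on the data. The first change accommodates all urns with $D_n=o(n)$. The second yields exponential probability bounds from a single moment of $M$.

**PROOF OF LEMMA 1.** Choose $d$, $s\le1$, $\rho_0$ and $M$ common to all the points $(\theta,y_j)$. We may assume that $U$ contains the ball of radius $\rho_0$ about $\theta$, and that $M\ge1/\rho_0$. Put
$$F=\{i:k<i\le n,\ 1-\alpha_i<i/(en)\},\qquad E=\{1,\dots,n\}\setminus F,\qquad N=|E|.$$
For $i\in F$ we have $\alpha_i>1/2$ and $\ell_{n,i}=\log(en/i)\ge1$. In particular, $|F|\le L_n$.

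*Partitions.* For a labeling $z\in\{1,\dots,k\}^E$, let $n_j$ count the label $j$. Let $\tau(z)\subseteq E$ be the set of indices at which a label first occurs, and put $w(z)=\prod_{i\in\tau(z)}\alpha_i$. Consider the partition whose families are the nonempty label classes and the singletons $\{i\}$, $i\in F$. By (3) and the inequality $(n-1)!\le n^{|F|}(N-1)!$, its probability is at least
$$w(z)\prod_{i\in F}\frac{\alpha_i(i-1)}n\prod_{i\in E,\,i>1}(1-\alpha_i)\ \frac{\prod_{j:n_j>0}(n_j-1)!}{(N-1)!}.$$
For $i\in F$, we have $\alpha_i(i-1)/n\ge i/(4n)\ge e^{-2\ell_{n,i}}$. For $i\in E$ with $i>k$, we have $1-\alpha_i=e^{-\ell_{n,i}}$. The factors with $i\le k$ are constants. The last fraction is at least $n^{-k}\prod_jn_j!/N!$, and this is at least $n^{-k}\prod_jp_j^{n_j}$ because multinomial probabilities do not exceed one. So the partition has probability at least
$$e^{-CL_n}w(z)\prod_{i\in E}p_{z_i}.\tag{15}$$

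*Values.* Fix the data and let $\rho=1/\sum_{i\le n}M(X_i)$. Restrict the Euclidean parameter to within $\rho$ of $\theta$, and the value of the family labeled $j$ to within $\rho$ of $y_j$. For $i\in F$, restrict $Y_i$ to within $1/M(X_i)$ of an atom $y_j$ that maximizes $f(X_i|\theta,y_j)$. Given the partition, these restrictions have prior probability at least $1/\Gamma_n$, where
$$\Gamma_n=\Big(\sum_{i\le n}M(X_i)\Big)^{(k+1)d}\prod_{i\in F}M(X_i)^d.$$
By (5), the likelihood on the restricted set is at least
$$e^{-1-|F|}\prod_{i\in E}f(X_i|\theta,y_{z_i})\prod_{i\in F}q(X_i).$$
At most $k!$ labelings give the same partition. Summing over $z$ and using (15), we obtain
$$m_n(X^n;U)\ge e^{-CL_n}\frac{V_n}{\Gamma_n}\prod_{i\le n}q(X_i),\qquad V_n=\sum_zw(z)\prod_{i\in E}\frac{p_{z_i}f(X_i|\theta,y_{z_i})}{q(X_i)}.\tag{16}$$

*Moments.* Let $\mu=P_0M^s$ and $u=s/\{2(k+1)d\}$. Then $\Gamma_n^{2u}\le\sum_{i\le n}M(X_i)^s\cdot\prod_{i\in F}M(X_i)^s$. By the Cauchy–Schwarz inequality,
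$$P_0^n\Gamma_n^u\le(n\mu^{1+|F|})^{1/2}\le e^{CL_n}.\tag{17}$$
Keeping only the labelings with $z_j=j$ for $j\le k$ shows that $V_n\ge V\prod_{j\le k}\alpha_jp_j$. Part (a) follows from (16), (17) and Markov's inequality.

For part (b), take $(\theta,G)=(\theta_0,G_0)$, so that $q=f_0$. It suffices to prove that
$$\sup_nP_0^nV_n^{-v}<\infty\quad\text{for some }v>0.\tag{18}$$
Indeed, (17) and (18) bound a positive moment of $\Gamma_n/V_n$ by $e^{CL_n}$, and Markov's inequality applies again. Under the second alternative in A1(ii), (18) follows from $V_n\ge cV$ and independence.

Suppose instead that $\alpha_i\ge e^{-bi}$. Generate the data from $P_0$ by first drawing independent labels $Z_i$ with probabilities $p_j$, and let $Z=(Z_i)_{i\in E}$. Then $V_n$ is the conditional expectation of $w(Z)$ given $X^n$. By Jensen's inequality,
$$P_0^nV_n^{-v}\le\mathbb E\,w(Z)^{-v}\le\mathbb E\exp\{vbk\max\tau(Z)\}.$$
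The set $\{i:\alpha_i\le1/2\}$ has density one because $D_n=o(n)$, and its members up to $n$ lie in $E$. Hence the $m$th smallest element of $E$ is at most $Cm$, with $C$ free of $n$. The probability that some label first occurs after the $m$th element of $E$ is at most $k(1-\min_jp_j)^m$. So $\max\tau(Z)$ has an exponential tail, uniformly in $n$, and (18) holds for small $v$. □

## 6. Duality and the upper bound

Lemma 2 is a form of the known duality for reverse information projections. See Li (1999), Larsson, Ramdas and Ruf (2025) and, for bounded functions, Ram, Larsson, Ruf and Ramdas (2026). We include a short proof of the version needed here.

**PROOF OF LEMMA 2.** For $q=f(\cdot|\theta,G)$, the inequality $\log u\le u-1$ gives $P_0\log(\phi q/f_0)\le\int\phi q\,d\lambda-1$. Therefore
$$\Psi(\phi,B)\le I(\theta)\quad\text{for all }\theta\in B.\tag{19}$$
Fix $\theta$. Let $\mathcal Q$ be the convex set of densities $f(\cdot|\theta,G)$ with $G$ finitely supported, and let $I'=\inf_{q\in\mathcal Q}P_0\log(f_0/q)$. Since $I'\ge I(\theta)$, it remains to prove that $\sup_\phi\Psi(\phi,\{\theta\})\ge I'$.

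Let $\mathcal F_N=\{\phi:1/N\le\phi\le N\}$, a convex and weak\* compact subset of $L^\infty(\lambda)$. Put $\psi(\phi,q)=P_0\log\phi+1-\int\phi q\,d\lambda$. This is affine and $L^1$-continuous in $q$. It is concave and weak\* upper semicontinuous in $\phi$, because
$$P_0\log\phi=\inf_{\chi\in\mathcal F_N}P_0(\chi\phi-\log\chi-1).$$
These are the hypotheses of the minimax theorem of Sion (1958), which gives
$$\sup_{\phi\in\mathcal F_N}\Psi(\phi,\{\theta\})=\sup_{\phi\in\mathcal F_N}\inf_{q\in\mathcal Q}\psi(\phi,q)=\inf_{q\in\mathcal Q}\sup_{\phi\in\mathcal F_N}\psi(\phi,q).\tag{20}$$

By A2(ii), there is a $q_1\in\mathcal Q$ with $P_0\log(f_0/q_1)<\infty$. Given $q\in\mathcal Q$ and $0<\eta<1$, let $q_\eta=(1-\eta)q+\eta q_1$, and let $\phi$ be $f_0/q_\eta$ truncated to $[1/N,N]$. Then
$$\int\phi q\,d\lambda\le\frac1{1-\eta}+\frac1N,\qquad I'\le P_0\log\frac{f_0}{q_\eta}\le P_0\log\phi+P_0\log^+\frac{f_0}{N\eta q_1}.$$
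The last term does not depend on $q$, and it tends to zero as $N\to\infty$. So (20) is at least $I'-\eta/(1-\eta)-o(1)$. Let $N\to\infty$ and then $\eta\to0$. □

The next proof combines a covering argument in the style of Kiefer and Wolfowitz (1956) with the product bound familiar from tests against convex sets [Le Cam (1986)].

**PROOF OF LEMMA 3.** *Neighborhoods.* Suppose that $r'<I(\theta)$. We show that $\Psi(\phi',U)>r'$ for some $\phi'\in\mathcal F$ and some open ball $U$ about $\theta$.

By Lemma 2, choose $\phi\in\mathcal F$ and $\eta>0$ with $\Psi(\phi,\{\theta\})>r'+3\eta$. Choose $g>0$ with $\int g\phi\,d\lambda\le\eta$, and let
$$S_\rho=\{x:|f(x|\theta',y)-f(x|\theta,y)|\le g(x)\text{ for all }y\text{ and all }\|\theta'-\theta\|<\rho\}.$$
By A2(i), these sets are measurable and increase to the sample space as $\rho\downarrow0$. Let $\phi'=\phi$ on $S_\rho$, and $\phi'=\eta$ elsewhere. For $\|\theta'-\theta\|<\rho$ and all $y$,
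$$P_{\theta',y}\phi'\le P_{\theta,y}\phi+2\eta.$$
For small $\rho$ we also have $P_0\log\phi'\ge P_0\log\phi-\eta$. This proves the claim. By (19), it also shows that $I$ is lower semicontinuous.

*The region outside a compact set.* With $A_l$ as in Condition A3, let $B_l=\{\theta:\sup_yP_{\theta,y}(A_l)\le\eta\}$. These sets are closed by Scheffé's theorem, and they cover the complement of a compact set. For $\phi_l=1+\eta^{-1}1_{A_l}$,
$$\Psi(\phi_l,B_l)\ge P_0(A_l)\log(1/\eta)-1,$$
which exceeds any given $r'$ when $\eta$ is small. Together with (19) and lower semicontinuity, this shows that the level sets of $I$ are compact.

*The probability bound.* Choose $\eta>0$ with $r'=r+3\eta<\inf_BI$. By the two preceding steps, $B$ is covered by finitely many Borel sets $U$, each having a $\phi\in\mathcal F$ with $\Psi(\phi,U)>r'$. Fix one, and put $\beta=\sup_{\theta\in U,y}P_{\theta,y}\phi$. By conditional independence in (1), whatever the law of $Y^n$,
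$$P_0^n\Big[R_n(U)\prod_i\phi(X_i)\Big]\le\beta^n\le e^{n(\beta-1)}.$$
By the inequalities of Markov and Hoeffding, outside an event of exponentially small probability,
$$R_n(U)\prod_i\phi(X_i)\le e^{n(\beta-1+\eta)}\quad\text{and}\quad\sum_i\log\phi(X_i)\ge n(P_0\log\phi-\eta).$$
Then $R_n(U)\le e^{-n(r+\eta)}$. Summing over the cover completes the proof. □

## 7. Urns with linear growth

Throughout this section, fix $\gamma>0$ and a subsequence along which $D_n\ge\gamma n$.

**PROOF OF THEOREM 6(a).** Since $P_0\ne P_{\theta_0,H}$, there is a $g$ with $|g|\le1$ and $P_0g=0<P_{\theta_0,H}g$. By Scheffé's theorem and dominated convergence, there are $\varepsilon,\eta>0$ such that $P_{\theta,H}g\ge\eta$ on $\Theta_\varepsilon$. Define the linear form
$$S(v)=v_1+\sum_{i=2}^n\Big(v_i-\frac{1-\alpha_i}{i-1}\sum_{j<i}v_j\Big)=\sum_{j=1}^nc_jv_j.$$
Then $|c_j|\le\log(en/j)$, so $\sum_jc_j^2\le5n$. Let $S_n$ be its value at $v_i=g(X_i)$. By Hoeffding's inequality,
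$$P_0^n\{S_n\ge\eta D_n/3\}\le e^{-cD_n^2/n}.$$

Now work under (1) with $\theta\in\Theta_\varepsilon$ fixed, and let $S_n'$ be the value of $S$ at $v_i=P_{\theta,Y_i}g$. By the urn rule, $S_n'-D_nP_{\theta,H}g$ is a sum of $n$ martingale differences bounded by 2. Given $Y^n$, the difference $S_n-S_n'$ is a sum of independent centered terms whose ranges have lengths at most $2|c_j|$. The inequalities of Azuma and Hoeffding show that $S_n<\eta D_n/3$ has probability at most $2e^{-cD_n^2/n}$, uniformly in $\theta\in\Theta_\varepsilon$.

By (9), $P_0^n\min\{1,R_n(\Theta_\varepsilon)\}\le3e^{-c\gamma^2n}$ along the subsequence. Markov's inequality and the Borel–Cantelli lemma finish the proof. □

For part (b), we show that the exponential loss in the marginal likelihood varies with $y_0$. A symmetry of the model then shows that part of the loss can be recovered by moving $\theta$ away from $\theta_0$.

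**PROOF OF THEOREM 6(b).** Let $W_{i1},W_{i2}$ be independent standard exponential variables. For $a,b>0$, put
$$\Lambda_n(a,b)=\frac1n\log\int\prod_{i=1}^naby_i^2\exp\{-(ay_i-1)W_{i1}-(by_i-1)W_{i2}\}\,d\pi_{Y^n}(y^n).$$
When $y_0=1/a$, we may take $X_i=(aW_{i1},aW_{i2}/\theta_0)$, and then
$$R_n(B)=\int_B\exp\{n\Lambda_n(a,a\theta/\theta_0)\}\,d\pi_\theta(\theta).\tag{21}$$
By Hölder's inequality, $\Lambda_n(a,b)-\log(ab)$ is convex in $(a,b)$. It is also nonincreasing in each argument. If $J\subseteq\mathcal Y$ has $H(J)=h>0$, the urn rule gives
$$\pi_{Y^n}(J^n)=e^{ng_n(h)},\qquad g_n(h)=\frac1n\sum_{i=1}^n\log(1-\alpha_i+\alpha_ih)\ge\log h.\tag{22}$$

*Step 1: a limit function.* The variable $e^{n\Lambda_n(a,b)}$ has mean one, so $P\{\Lambda_n(a,b)>t\}\le e^{-nt}$. Fix $[u,v]\subset(0,\infty)$ with $H[u,v]>0$. By (22),
$$\Lambda_n(a,b)\ge\log H[u,v]+\log(abu^2)-\frac vn\sum_i(aW_{i1}+bW_{i2}).$$
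These two bounds imply that
$$\sup_n\mathbb E\Lambda_n(a,b)^2<\infty.\tag{23}$$
Put $\Phi_n=\mathbb E\Lambda_n$, which is symmetric in $(a,b)$. A pointwise bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence [Rockafellar (1970), Theorem 10.9]. Passing to a further subsequence, we may therefore assume that $\Phi_n\to\Phi$. The limit $\Phi$ is continuous and symmetric, and $\Phi(a,b)-\log(ab)$ is convex.

*Step 2: the function $\zeta(a)=\Phi(a,a)$ is not constant.* Let $0<\delta<1$. We can cover $[u,v]$ by at most $C/\delta$ sets of the form $J=\{y:|\log(ay)|\le\delta\}$. One of them has $h=H(J)\ge\kappa\delta$, where $\kappa>0$ is free of $\delta$. Fix this set and its $a$. On $J$ we have $\log(ay)+1-ay\ge-\delta^2$. Restricting the integral to $J^n$ and using (22) and Jensen's inequality gives
$$\Phi_n(a,a)\ge g_n(h)-2\delta^2.\tag{24}$$

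Next take $a'$ large, and write $P'=P_{\theta_0,1/a'}$. Let $\phi(x)=1$ if $x_1>\sqrt{a'}$, and $\phi(x)=h/4$ otherwise. For $a'$ large enough,
$$P_{\theta_0,H}\phi\le\frac h4+\int e^{-y\sqrt{a'}}\,dH(y)\le\frac h2,\qquad P'\log\phi\ge-\frac{\log(4/h)}{\sqrt{a'}}\ge-\delta^2.$$
Since $\phi\le1$, the conditional mean of $P_{\theta_0,Y_i}\phi$ given $Y^{i-1}$ is at most $1-\alpha_i+\alpha_ih/2$. Thus, with data generated from $P'$ as in (21),
$$\mathbb E\Big[e^{n\Lambda_n(a',a')}\prod_i\phi(X_i)\Big]=\int\prod_iP_{\theta_0,y_i}\phi\ d\pi_{Y^n}(y^n)\le e^{ng_n(h/2)}.$$
Jensen's inequality yields
$$\Phi_n(a',a')\le g_n(h/2)+\delta^2.\tag{25}$$
The derivative of $g_n$ on $(0,1]$ is at least $D_n/n\ge\gamma$. So (24) and (25) give
$$\zeta(a)-\zeta(a')\ge\gamma\kappa\delta/2-3\delta^2,$$
which is positive for small $\delta$.

*Step 3: a better value off the diagonal.* The function $\zeta$ is the sum of a convex function and $2\log a$. It is not constant, so it has a nonzero derivative at some point $a_*$. The one-sided derivatives of a convex function are continuous at every point of differentiability. Hence both one-sided derivatives of $\zeta$ have the sign of $\zeta'(a_*)$ on an open interval about $a_*$. Fix any $a$ in this interval.

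The point $(a+t,a+t)$ is the midpoint of $(a,a+2t)$ and $(a+2t,a)$. By symmetry and convexity,
$$\Phi(a,a+2t)\ge\zeta(a+t)+\log\Big(1-\frac{t^2}{(a+t)^2}\Big).$$
For small $t$ with the sign of $\zeta'(a_*)$, the right side exceeds $\zeta(a)$. Thus there is a $b>0$ with $\Phi(a,b)>\Phi(a,a)$.

*Step 4: the posterior.* Take $y_0=1/a$. By continuity, choose $\eta>0$ so that
$$3r:=\Phi(a,b)-\Phi(a,ae^{-\eta})-3\eta>0.$$
Let $U=\{\theta:|\log(\theta/\theta_0)|<\eta\}$ and $U'=\{\theta:be^{-\eta}<a\theta/\theta_0<b\}$. By (21) and the monotonicity noted after it,
$$R_n(U)\le e^{n\{\Lambda_n(a,ae^{-\eta})+2\eta\}},\qquad R_n(U')\ge\pi_\theta(U')e^{n\{\Lambda_n(a,b)-\eta\}}.$$
Hence $\Pi_n(U)\le e^{-n\Delta_n}/\pi_\theta(U')$, where $\Delta_n=\Lambda_n(a,b)-\Lambda_n(a,ae^{-\eta})-3\eta$.

Along the subsequence $\mathbb E\Delta_n\to3r$, and $\mathbb E\Delta_n^2$ is bounded by (23). Since
$$\mathbb E\Delta_n\le2r+\big(\mathbb E\Delta_n^2\cdot P\{\Delta_n>2r\}\big)^{1/2},$$
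the probability of $\{\Delta_n>2r\}$ is eventually bounded away from zero along the subsequence. On this event $\Pi_n(U)\le e^{-rn}$ for large $n$. Choosing $\varepsilon$ with $\Theta_\varepsilon\subseteq U$ completes the proof. □
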